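\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\II}{\mathbb I}
\newcommand{\JJ}{\mathbb J}
\newcommand{\HS}{\mathsf H}
\newcommand{\OP}{\mathsf O}
\newcommand{\dg}{{\rm d}}
\newcommand{\ov}{\overline}

\begin{document}
\title[Local PCO Selection for the Empirically Warped Drift Estimator]{Local Bandwidth Selection for the Empirically Warped Kernel Estimator from I.I.D. Diffusion Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The drift of a scalar diffusion is estimated from $N$ independent continuously observed paths by a warped kernel estimator. Marie and Rosier proved an oracle inequality for the PCO choice of one global bandwidth, assuming that the warping function is known. We prove such an inequality when the warping function is estimated from the same paths and the bandwidth is a function of the state, selected in a possibly exponentially large family. The leading constant is arbitrarily close to one, the remainder is linear instead of cubic in the deviation level, the bandwidths may be of order $1/N$ instead of $N^{-1/3}$, and the coefficients need not be continuous. The selected estimator reaches the rate $N^{-2\alpha/(2\alpha+1)}$ on inhomogeneous Besov classes without logarithmic loss, and it can beat the best global bandwidth by a power of $N$.
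\end{abstract}
\maketitle
\noindent\textbf{MSC2020 subject classifications.} 62G05 ; 62M05.
\tableofcontents

\section{Introduction}\label{sec_intro}
Fix $T>0$, and let $X$ be a solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^tb(X_s)ds+\int_0^t\sigma(X_s)dW_s\ ;\ t\in[0,T],
\end{equation}
where $W$ is a Brownian motion and the coefficients $b,\sigma:\R\to\R$ are unknown Borel functions. We observe $N$ independent copies $X^1,\dots,X^N$ of $X$, and the aim is to estimate $b$.

In this copies-based model, $T$ stays fixed and no ergodicity is needed, in contrast with the long-time setting of Kutoyants \cite{KUT04} and Dalalyan \cite{DAL05}. Projection estimators were studied by Comte and Genon-Catalot \cite{CGC20} and by Denis et al. \cite{DDM21}. Ratios of kernel estimators were studied by Della Maestra and Hoffmann \cite{DMH22}, Marie and Rosier \cite{MR23} and Huang \cite{HUA26}. Warping avoids the ratio. It comes from regression (see Kerkyacharian and Picard \cite{KP04} and Chagny \cite{CHA15}), and was brought to the present model by Marie and Rosier \cite{MR24}.

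Take $t_0\in[0,T)$, put $\tau:=T-t_0$, and define
\[
F(x):=\frac1\tau\int_{t_0}^T\mathbb P(X_t\le x)dt
\quad\text{and}\quad
\widehat F_N(x):=\frac1{N\tau}\sum_{i=1}^N\int_{t_0}^T\mathbf 1_{X_t^i\le x}dt.
\]
Given a kernel $K$, write $K_r:=r^{-1}K(\cdot/r)$. For a positive function $h$ and $\varphi\in\{F,\widehat F_N\}$, the warped kernel estimator is
\[
\widehat b_{N,h}^{\varphi}(x):=\frac1N\sum_{i=1}^NY_h^i(x)
\quad\text{with}\quad
Y_h^i(x):=\frac1\tau\int_{t_0}^TK_{h(x)}(\varphi(X_t^i)-\varphi(x))dX_t^i.
\]
As in \cite{MR24}, it is denoted by $\widehat b_{N,h}$ when $\varphi=F$, and by $\widetilde b_{N,h}$ when $\varphi=\widehat F_N$. Only the latter can be computed, because $F$ depends on $b$ and $\sigma$.

The main result of \cite{MR24} (Theorem 3.2) concerns $\widehat b_{N,h}$. A constant bandwidth $\widehat h$ is chosen in a finite set $\mathcal H_N$ by the penalized comparison to overfitting (PCO) of Lacour, Massart and Rivoirard \cite{LMR17}. Suppose that $b$ is Lipschitz continuous, $\sigma$ is smooth and elliptic, $t_0>0$, the weight $\delta$ is smooth with compact support, and the smallest bandwidth $h_0$ is at least of order $N^{-1/3}$. Then, outside an event of probability $\mathfrak c|\mathcal H_N|e^{-\lambda}$,
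\begin{equation}\label{old}
\|\widehat b_{N,\widehat h}-b\|_\delta^2\le(1+\vartheta)\min_{h\in\mathcal H_N}\|\widehat b_{N,h}-b\|_\delta^2
+\frac{\mathfrak c}{\vartheta}\left[\|b_{h_0}-b\|_\delta^2+\frac{(1+\lambda)^3}{N}\right],
\end{equation}
where $b_h:=\E(\widehat b_{N,h})$. Our Theorem \ref{main} contains this result and strengthens it in four ways.
\begin{enumerate}
\item It applies to $\widetilde b_{N,h}$, with no sample splitting. This estimator is used in the experiments of \cite{MR24}, but no bound on it is proved there.
\item The term $(1+\lambda)^3$ becomes $\lambda$, and the bandwidth may depend on $x$. These two changes work together. Selecting among the dyadic step functions with $m$ pieces costs $m/N$, which is the order of the variance, whereas a cubic remainder would cost $m^3/N$. For $b(x)=-|x|$, the loss of our estimator is $O(N^{-4/5})$, while the minimum in (\ref{old}) is at least of order $N^{-3/4}$.
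\item The bandwidth $h_0$ may be equal to $1/N$. For a Lipschitz drift, the bound on $\|b_{h_0}-b\|_\delta^2$ drops from $N^{-2/3}$ to $N^{-2}$.
\item The value $t_0=0$ is allowed, and $b$, $\sigma$ and $\delta$ may be discontinuous.
\end{enumerate}
As in \cite{MR24}, the paths are observed in continuous time and $\delta$ has compact support.

Among the other kernel methods, the PCO inequality of \cite{MR23} has the form (\ref{old}), with the same restriction on $h_0$. Small bandwidths are allowed in \cite{DMH22} and \cite{HUA26}, where Goldenshluger--Lepski rules are applied separately to a numerator and a denominator. The first of these papers treats the pointwise risk, and the second one selects global bandwidths. We know of no earlier inequality with leading constant close to one for the integrated loss of a local bandwidth selector in this model.

Two difficulties have to be overcome. The first one is that the integrand in $\widetilde b_{N,h}$ is anticipating. We use the fact that $\widehat F_N$ is $N^{-1/2}$-close to $F$ in the Lipschitz seminorm, and we bound each error term, path by path, by stochastic integrals which do not involve $\widehat F_N$ (Lemma \ref{decomposition}). The second one is that the $U$-statistic bounds behind (\ref{old}) are not linear in $\lambda$. We replace them by a Gaussian comparison, which shows that the quadratic noise term and the noise part of the penalty concentrate around the same random quantity (Proposition \ref{gaussian}).

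Several ingredients are borrowed. The penalty and the pathwise form of the estimator are those of \cite{MR23,MR24}. Stopping the local time of a diffusion and adding independent noise to obtain a Gaussian model goes back to Delattre and Hoffmann \cite{DH02} and Dalalyan and Rei\ss{} \cite{DR06}. The convex domination of a martingale with bounded bracket by a Gaussian vector is an argument attributed to Maurey (see Eldan and Lehec \cite{EL14}). Weights are used as in Barron et al. \cite{BBM99}, and dyadic trees as in Birman and Solomyak \cite{BS67} and Donoho \cite{DON97}. That variable bandwidths adapt to inhomogeneous smoothness was shown, in Gaussian white noise, by Lepski et al. \cite{LMS97}.

Section \ref{sec_risk} describes the loss for a fixed bandwidth function, and Section \ref{sec_pco} gives the oracle inequality. Rates and two examples follow in Section \ref{sec_rates}. Section \ref{sec_proofs} gathers the proofs.

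\medskip
\noindent\textbf{Notations and basic definitions:}
\begin{itemize}
\item We fix $0<\Delta<\Delta'$ and $\kappa\in(0,1)$, and we set $I:=[-\Delta,\Delta]$ and $J:=[-\Delta',\Delta']$.
\item The norm of $\mathbb L^p(A,dx)$ is $\|.\|_{p,A}$ for $1\le p\le\infty$, and $A$ is omitted when it is clear. The norm of $\mathbb L^p(\Omega)$ is $\|.\|_{(p)}$. The scalar product and the norm of $\mathbb L^2(I,\delta(x)dx)$ are $\langle.,.\rangle_\delta$ and $\|.\|_\delta$.
\item For $N$-tuples $U=(U^i)$ and $V=(V^i)$ in a Hilbert space,
\[
\ov U:=\frac1N\sum_{i=1}^NU^i,\quad
\langle U,V\rangle_\dg:=\frac1{N^2}\sum_{i=1}^N\langle U^i,V^i\rangle
\quad\text{and}\quad\|U\|_\dg^2:=\langle U,U\rangle_\dg.
\]
\item $L_t^x$ (resp. $L_t^{i,x}$) is the semimartingale local time at level $x$ accumulated by $X$ (resp. $X^i$) during $[t_0,t]$.
\item The pairs $(X^i,W^i)$ are independent copies of $(X,W)$. They are adapted to a filtration $(\mathcal F_t)$ for which $(W^1,\dots,W^N)$ is a Brownian motion.
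\end{itemize}

\section{Risk bound on the empirically warped kernel estimator}\label{sec_risk}
When $\sigma$ does not vanish, the occupation times formula shows that $F$ and $\widehat F_N$ have the densities
\[
f(x):=\frac{\E(L_T^x)}{\tau\sigma(x)^2}
\quad\text{and}\quad
\widehat f_N(x):=\frac1{N\tau\sigma(x)^2}\sum_{i=1}^NL_T^{i,x}.
\]
Besides the existence of a weak solution of (\ref{sde}) on $[0,T]$, we only need the following.

\begin{assumption}\label{ass_model}
The functions $b$, $\sigma$ and $1/\sigma$ are locally bounded, and there is $f_1>0$ such that $f\ge f_1$ almost everywhere on $J$.
\end{assumption}

\begin{remark}\label{rem_model}
Assumption \ref{ass_model} holds under the conditions of \cite{MR24} (see Remark 2.2 there). By Girsanov's theorem, it also holds when $b$ is bounded and $\sigma=1$. Since $X$ spends no time at any given level, $(t,x)\mapsto L_t^x$ is continuous (see \cite{RY99}, Theorem VI.1.7). So $\widehat F_N$ is Lipschitz continuous. For a Lipschitz function $g$, the It\^o--Tanaka formula gives
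\begin{equation}\label{pathwise}
\int_{t_0}^Tg(X_t)dX_t=\int_{X_{t_0}}^{X_T}g(z)dz-\frac12\int_\R g'(z)L_T^zdz.
\end{equation}
The right-hand side only involves $g$ and the observed path. We take it as the definition of the integral when $g$ is random, as in $\widetilde b_{N,h}$. For $g\in C^1(\R)$, it is F\"ollmer's limit of forward Riemann sums \cite{FOL81}.
\end{remark}

\begin{assumption}\label{ass_kernel}
The kernel $K$ is even, belongs to $C^1(\R)$, vanishes outside $[-1,1]$ and satisfies $\int K=1$. When $\varphi=\widehat F_N$, $K'$ is also Lipschitz continuous. The weight $\delta$ is a bounded probability density which vanishes outside $I$.
\end{assumption}

A constant is called \emph{structural} if it only depends on $T$, $t_0$, $\Delta$, $\Delta'$, $\kappa$, $K$, and on upper bounds for $\|\delta\|_\infty$, $\|b\|_{\infty,J}$, $\|\sigma\|_{\infty,J}$, $\|1/\sigma\|_{\infty,J}$ and $1/f_1$. Put
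\[
\Delta_0:=\kappa[(F(-\Delta)-F(-\Delta'))\wedge(F(\Delta')-F(\Delta))]\ge\kappa f_1(\Delta'-\Delta).
\]
A function $h$ on $I$ is called \emph{admissible} if $h=\sum_{j=1}^mr_j\mathbf 1_{I_j}$ for some partition of $I$ into intervals $I_1,\dots,I_m$, with
\begin{equation}\label{admissible}
\frac{\Delta_0}N\le r_j\le\Delta_0\ ;\ \forall j\in\{1,\dots,m\}
\quad\text{and}\quad\sum_{j=1}^mr_j\le1.
\end{equation}
In particular, every constant in $[\Delta_0/N,\Delta_0]$ is admissible. For an admissible $h$, let
\begin{align*}
b_h(x)&:=\int_JK_{h(x)}(F(y)-F(x))b(y)f(y)dy\ ;\ x\in I,\\
\mathfrak v_N(h)&:=\frac1{N\tau}\int_I\delta(x)\int_JK_{h(x)}(F(y)-F(x))^2\sigma(y)^2f(y)dydx,
\end{align*}
and $\mathfrak R_N(h):=\|b_h-b\|_\delta^2+\mathfrak v_N(h)$.

\begin{proposition}\label{risk}
Under Assumptions \ref{ass_model} and \ref{ass_kernel}, there is a structural constant $\mathfrak c_1$ with the following property. For $\varphi\in\{F,\widehat F_N\}$, any admissible $h$ and any $\lambda\in[1,N/\mathfrak c_1]$, with probability at least $1-\mathfrak c_1e^{-\lambda}$,
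\[
\left|\|\widehat b_{N,h}^\varphi-b\|_\delta-\mathfrak R_N(h)^{1/2}\right|\le\mathfrak c_1\sqrt{\frac\lambda N}.
\]
\end{proposition}

Two comments are in order.
\begin{itemize}
\item The bound is two-sided, and $\mathfrak R_N(h)$ does not depend on $\varphi$. So, estimating $F$ changes the $\|.\|_\delta$-error by a parametric amount at most, even when $h$ is much smaller than $N^{-1/2}$.
\item By a change of variable,
\begin{equation}\label{variance}
\frac{\|K\|_2^2}{N\tau\|1/\sigma\|_{\infty,J}^2}\int_I\frac{\delta(x)}{h(x)}dx\le\mathfrak v_N(h)\le
\frac{\|K\|_2^2\|\sigma\|_{\infty,J}^2}{N\tau}\int_I\frac{\delta(x)}{h(x)}dx.
\end{equation}
For a constant bandwidth, this is the order $1/(Nh)$ found in \cite{MR24}, Proposition 2.4.
\end{itemize}

\section{A PCO type selection method for bandwidth functions}\label{sec_pco}
Let $\mathcal H_N$ be a finite deterministic set of admissible functions, and let $h_0\in[\Delta_0/N,\Delta_0]$ be the overfitting bandwidth. Give each $h\in\mathcal H_N$ a deterministic weight $w(h)\ge0$, and put $\Sigma_N:=\sum_{h\in\mathcal H_N}e^{-w(h)}$. For $\gamma>0$, select
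\begin{equation}\label{criterion}
\widehat h\in\arg\min_{h\in\mathcal H_N}\left\{\|\widehat b_{N,h}^\varphi-\widehat b_{N,h_0}^\varphi\|_\delta^2
+\frac2{N^2}\sum_{i=1}^N\langle Y_h^i,Y_{h_0}^i\rangle_\delta+\gamma\frac{w(h)}N\right\}.
\end{equation}
With $\varphi=F$, constant bandwidths and $w=0$, this is the rule of \cite{MR24}. The right scale for $\gamma$ is
\[
\mathfrak s:=\frac1\tau\|K\|_\infty^2\|\sigma\|_{\infty,J}^2\|\delta/f\|_{\infty,I}.
\]
When $\widehat f_N>0$ on $J$, the data determine $\sigma^2=\sum_iL_T^{i,\cdot}/(N\tau\widehat f_N)$ almost everywhere on $J$. In this case, let $\widehat{\mathfrak s}$ be the statistic obtained by replacing $f$ with $\widehat f_N$ in $\mathfrak s$. Otherwise, put $\widehat{\mathfrak s}:=1$.

\begin{theorem}\label{main}
Under Assumptions \ref{ass_model} and \ref{ass_kernel}, there are a universal constant $\mathfrak c_0$ and a structural constant $\mathfrak c_2$ with the following property. Let $\varphi\in\{F,\widehat F_N\}$ and $\lambda\in[1,N/\mathfrak c_2]$. With probability at least $1-\mathfrak c_2(1+\Sigma_N)e^{-\lambda}$, one has $2\mathfrak s/3\le\widehat{\mathfrak s}\le2\mathfrak s$ and, simultaneously for all $\vartheta\in(0,1)$ and $\gamma\ge\mathfrak c_0\mathfrak s/\vartheta$,
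\[
\|\widehat b_{N,\widehat h}^\varphi-b\|_\delta^2\le
\min_{h\in\mathcal H_N}\left\{(1+\vartheta)\|\widehat b_{N,h}^\varphi-b\|_\delta^2+3\gamma\frac{w(h)}N\right\}
+\frac1\vartheta\left[45\|b_{h_0}-b\|_\delta^2+\mathfrak c_2\frac\lambda N\right].
\]
\end{theorem}

The event does not depend on $\gamma$, so the data-driven value $\gamma=3\mathfrak c_0\widehat{\mathfrak s}/(2\vartheta)$ is allowed. We have not tried to optimize $\mathfrak c_0$. The unknown $\Delta_0$ is not needed either, because $[1/N,1/\log N]\subset[\Delta_0/N,\Delta_0]$ once $\log N\ge1/\Delta_0$.

When $w=0$, there is nothing to calibrate, $\Sigma_N=|\mathcal H_N|$, and we get (\ref{old}) with $\lambda$ in place of $(1+\lambda)^3$, for both $\widehat b_{N,h}$ and $\widetilde b_{N,h}$. The bandwidths of \cite{MR24} are admissible if $\Delta'$ is large and $\kappa$ is close to $1$. Nothing is lost by restricting $\lambda$. Indeed, (\ref{old}) is void for $\lambda<1$ when $\mathfrak c\ge e$. For $\lambda>N/\mathfrak c_2$, it follows from the deterministic bound $\|\widehat b_{N,h}\|_\delta^2=O(h^{-3})=O(N)$ of \cite{MR24}, Proposition 5.1.(1).

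The remainder is now small enough to give asymptotic optimality for every Lipschitz drift. Take $w=0$, $h_0=1/N$, and at most $N$ constant bandwidths in $[1/N,(\log N)^{-2}]$. Apply Proposition \ref{risk} and Theorem \ref{main} with $\lambda=3\log N$ and $\vartheta=(\log N)^{-1/2}$. By (\ref{variance}), all the losses are then at least of order $(\log N)^2/N$. Hence, with probability $1-O(N^{-2})$,
\[
\|\widetilde b_{N,\widehat h}-b\|_\delta^2\le\left(1+O((\log N)^{-1/2})\right)\min_{h\in\mathcal H_N}\|\widetilde b_{N,h}-b\|_\delta^2.
\]

\section{Rates of convergence and examples}\label{sec_rates}
In this section, Assumptions \ref{ass_model} and \ref{ass_kernel} are in force, the selection is made with $\varphi=\widehat F_N$, and $N$ exceeds a large enough structural constant. Write $\beta:=b\circ F^{-1}$ on $\JJ:=F(J)$.

Let $\mathcal D_k$ be the partition of $I$ into $2^k$ intervals of equal length, called the cells of level $k$. Put $k_-:=\lceil\log_2\log N\rceil$ and $k_+:=\lfloor\log_2N\rfloor$. To each partition of $I$ into cells with levels in $[k_-,k_+]$, attach the function $h$ equal to $2^{-k}$ on its cells of level $k$. Let $m(h)$ be the number of cells. The sum in (\ref{admissible}) equals $1$, so $h$ is admissible. Denote by $\widetilde b_N$ the estimator selected by (\ref{criterion}) in this family, with
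\[
h_0:=2^{-k_+},\quad w(h):=2m(h)\quad\text{and}\quad\gamma:=3\mathfrak c_0\widehat{\mathfrak s}.
\]
The family is exponentially large, but the criterion is a sum over cells. So it is minimized exactly by pruning the dyadic tree from its leaves, which takes $O(N)$ cell evaluations.

As usual for warped estimators (see \cite{KP04,CHA15}), the smoothness condition bears on $\beta$. Let $\omega_n(\beta,r)_p$ be its modulus of smoothness of order $n$ in $\mathbb L^p(\JJ)$.

\begin{corollary}\label{besov}
Let $n\in\mathbb N^*$ be such that $\int z^jK(z)dz=0$ for $1\le j<n$. Let $p\in[1,2]$ and $1/p-1/2<\alpha\le n$, and assume that $\omega_n(\beta,r)_p\le Rr^\alpha$ for every $r>0$. There is a constant $\mathfrak c_3$, depending only on $n$, $p$, $\alpha$, $R$ and the structural quantities, such that for any $\lambda\in[1,N/\mathfrak c_3]$, with probability at least $1-\mathfrak c_3e^{-\lambda}$,
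\[
\|\widetilde b_N-b\|_\delta^2\le\mathfrak c_3\left(N^{-\frac{2\alpha}{2\alpha+1}}+\frac\lambda N\right).
\]
\end{corollary}

This is the usual minimax exponent (see \cite{DDM21}, Theorem 4.7, for a lower bound in the copies-based model). Two cases can be read directly on $b$. If $b$ has bounded variation on $J$, then $n=\alpha=p=1$ gives the rate $N^{-2/3}$, with no regularity of $\sigma$. If $b$ is Lipschitz continuous and $b'/f$ has bounded variation on $J$, then $n=\alpha=2$ and $p=1$ give the rate $N^{-4/5}$.

The leading constant in Theorem \ref{main} also allows to match the ideal local bandwidth for a smooth drift. Put $m_N:=\lceil\log N\rceil$ and cut $I$ into $m_N$ equal intervals. Let $\widetilde b_N^*$ be the estimator selected, with $w=0$ and $h_0=1/N$, among the functions which take on each interval a single value in $\{j/N\ ;\ 1\le j\le N/m_N\}$.

\begin{corollary}\label{constant}
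Assume that $\beta\in C^2(\JJ)$ and that $\sigma$ is continuous on $J$. Put $U:=(\int z^2K(z)dz)^2(\beta''\circ F)^2$ and $V:=\|K\|_2^2\sigma^2/\tau$. Then, almost surely,
\[
\limsup_{N\to\infty}N^{4/5}\|\widetilde b_N^*-b\|_\delta^2\le\frac54\int_IU(x)^{1/5}V(x)^{4/5}\delta(x)dx.
\]
\end{corollary}

Optimizing over global bandwidths proportional to $N^{-1/5}$ gives $\frac54(\int U\delta)^{1/5}(\int V\delta)^{4/5}$ instead. By H\"older's inequality, this is strictly larger unless $U/V$ is constant $\delta(x)dx$-almost everywhere.

For a less regular drift, the gain is a power of $N$. Consider the two models
\begin{itemize}
\item[1.] $\displaystyle X_t=x_0-\int_0^t|X_s|ds+W_t$ ; $t\in[0,T]$.
\item[2.] $\displaystyle X_t=x_0-\int_0^t{\rm sign}(X_s)ds+W_t$ ; $t\in[0,T]$.
\end{itemize}
Both satisfy Assumption \ref{ass_model}, and the first one also satisfies the conditions of \cite{MR24}.

\begin{proposition}\label{examples}
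Assume that $t_0>0$, $K\ge0$, and that $\delta$ is bounded away from zero near $0$. Let $\mathcal G_N$ be a deterministic set of at most $N$ admissible constant bandwidths. There is $\mathfrak c_4>0$, depending neither on $N$ nor on $\mathcal G_N$, such that for $N\ge\mathfrak c_4$ and $\varphi\in\{F,\widehat F_N\}$, the following bounds hold with probability at least $1-\mathfrak c_4/N$:
\begin{center}
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|}
\hline
& $\|\widetilde b_N-b\|_\delta^2$ & $\min_{r\in\mathcal G_N}\|\widehat b_{N,r}^\varphi-b\|_\delta^2$\\
\hline\hline
Model 1 & $\le\mathfrak c_4N^{-4/5}$ & $\ge N^{-3/4}/\mathfrak c_4$\\
\hline
Model 2 & $\le\mathfrak c_4N^{-1}\log N$ & $\ge N^{-1/2}/\mathfrak c_4$\\
\hline
\end{tabular}
\end{center}
\end{proposition}

\section{Proofs}\label{sec_proofs}
The letter $c$ denotes a universal constant, and $C$ a structural one. Both may change from one occurrence to the next.

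\subsection{Proof of Proposition \ref{risk}}
We first state four technical results, which also serve for Theorem \ref{main}. They are proved in Subsubsections \ref{proof_local}--\ref{proof_decomposition}. For $x\in J$, put $\ell_t^i(x):=L_t^{i,x}/\E(L_T^x)$ and $\ell^i:=\ell_T^i$, so that $\ov\ell=\widehat f_N/f$.

\begin{lemma}\label{local}
On $J$, the function $x\mapsto\E(L_T^x)$ is continuous with values in $[1/C,C]$. In particular, $\|f\|_{\infty,J}\le C$. Moreover, there is a structural constant $C_0\ge1$ such that, for $\lambda\in[1,N/C_0]$ and $\varepsilon:=C_0\sqrt{\lambda/N}$, the event
\[
\Omega_\lambda:=\left\{\|\ov\ell-1\|_\infty\le\varepsilon,\quad\max_i\|\ell^i\|_\infty\le\sqrt N,\quad\frac1N\sum_{i=1}^N\|\ell^i\|_\infty^2\le C_0\right\}
\]
has probability at least $1-C_0e^{-\lambda}$.
\end{lemma}

By enlarging $\mathfrak c_1$ and $\mathfrak c_2$, one can make $\varepsilon$ smaller than any prescribed positive structural constant. We always assume that $\varepsilon\le(1/2)\wedge(1-\kappa)$.

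The map $F$ is bi-Lipschitz from $J$ onto $\JJ=F(J)$, and we now work with the variable $u=F(x)$. Put $\II:=F(I)$, $\II_j:=F(I_j)$,
\[
\beta:=b\circ F^{-1},\quad a:=\sigma^2\circ F^{-1}\quad\text{and}\quad\varpi:=(\delta/f)\circ F^{-1}.
\]
The functions $h$, $b_h$, $Y_h^i$ and $\ell_t^i$ keep their names after composition with $F^{-1}$. This identifies $\mathbb L^2(I,\delta(x)dx)$ isometrically with $E_0:=\mathbb L^2(\II,\varpi(u)du)$. Hilbert norms and scalar products are written without subscript. Since $\int\varpi=1$ and $\II\subset[0,1]$, we have $1\le\|\varpi\|_\infty\le C$, and then $1/C\le\mathfrak s\le C$.

Let $\mu(dv):=2a(v)dv/(N\tau)$ on $\JJ$. For a separable Hilbert space $E$ and deterministic $s,s'\in\mathbb L^2(\JJ;E)$, define
\[
\zeta^i(s):=\frac1\tau\int_{t_0}^T\mathbf 1_J(X_t^i)s(F(X_t^i))\sigma(X_t^i)dW_t^i,
\qquad[s,s']:=\frac12\int\langle s,s'\rangle\ov\ell\,d\mu,
\]
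\[
\HS(s)^2:=\int\|s\|^2d\mu
\quad\text{and}\quad
\OP(s)^2:=\sup_{\|g\|\le1}\int\langle s,g\rangle^2d\mu.
\]
Thus $\HS(s)$ and $\OP(s)$ are the Hilbert--Schmidt norm and the operator norm of the map $e\mapsto\int se\,d\mu$ from $\mathbb L^2(\mu)$ into $E$.

\begin{proposition}\label{gaussian}
Let $\Lambda>0$, and let $g\in E$ be deterministic. Each of the following statements fails on a subset of $\Omega_\lambda$ of probability at most $4e^{-\Lambda}$.
\begin{enumerate}
\item $|\langle\ov\zeta(s),g\rangle|\le\sqrt{2\Lambda}\,\OP(s)\|g\|$.
\item Both $\langle\ov\zeta(s),\ov\zeta(s')\rangle$ and $\langle\zeta(s),\zeta(s')\rangle_\dg$ differ from $[s,s']$ by at most
\[
2\OP(s')(\HS(s)\sqrt\Lambda+\OP(s)\Lambda).
\]
\item $\|\ov\zeta(s)\|\vee\|\zeta(s)\|_\dg\le\HS(s)+\sqrt{2\Lambda}\,\OP(s)$.
\end{enumerate}
\end{proposition}

For an admissible $h=\sum_{j\le m}r_j\mathbf 1_{\II_j}$, consider the spaces
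\[
E_1:=\mathbb L^2(\II\times[-2,2],\varpi(u)dudz)
\quad\text{and}\quad
E_2:=\mathbb L^2(\{1,\dots,m\}\times\R\times[-2,2]),
\]
the second one with the counting and Lebesgue measures. Define $k_h:\JJ\to E_0$, $s_h:\JJ\to E_1$ and the linear operator $\Gamma_h:E_0\to E_2$ by
\[
k_h(v)(u):=K_{h(u)}(v-u),\qquad
s_h(v)(u,z):=\frac{\mathbf 1_{v\le u+zh(u)}-\mathbf 1_{v\le u}}{h(u)},
\]
\[
(\Gamma_hg)(j,v,z):=\frac1{r_j}\int_v^{v+zr_j}\mathbf 1_{\II_j}(u)g(u)\varpi(u)du.
\]

\begin{lemma}\label{norms}
Let $h$ and $h'$ be admissible. Then $\HS(k_h)^2=2\mathfrak v_N(h)$ and $\OP(k_h)^2\le c\mathfrak s/N$. Moreover, for $s\in\{s_h,\Gamma_hk_{h'}\}$, one has $\HS(s)^2\le C\mathfrak v_N(h)$ and $\OP(s)^2\le C/N$.
\end{lemma}

\begin{lemma}\label{decomposition}
Let $h$ be admissible, and put $\xi_h^i:=\zeta^i(k_h)$. Almost surely on $\Omega_\lambda$, there is a decomposition $Y_h^i=A_h^i+\xi_h^i+\eta_h^i$ such that, with $D_h:=\ov A_h-b_h$,
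\begin{enumerate}
\item $\|\eta_h^i\|\le C\varepsilon\|\zeta^i(s_h)\|$ and $\|\ov\eta_h\|\le C\varepsilon\|\ov\zeta(s_h)\|$;
\item $\|A_h^i\|\le C\|\ell^i\|_\infty$ and $\|D_h\|\le C\varepsilon$;
\item simultaneously for all $g\in E_0$,
\[
|\langle A_h^i,g\rangle|\le C\|\ell^i\|_\infty\|\Gamma_hg\|
\quad\text{and}\quad
|\langle D_h,g\rangle|\le C\varepsilon\|\Gamma_hg\|.
\]
\end{enumerate}
\end{lemma}

\subsubsection{Steps of the proof}
Fix an admissible $h$ and a level $\Lambda\ge\lambda$. Put
\[
B_h:=b_h-\beta,\quad\rho_h:=\mathfrak R_N(h)^{1/2},\quad\mathcal L_h:=\|\ov Y_h-\beta\|
\quad\text{and}\quad\chi:=\sqrt{\mathfrak s\Lambda/N}.
\]
By (\ref{admissible}) and (\ref{variance}), $\rho_h\le C$. By Lemma \ref{decomposition}, on $\Omega_\lambda$,
\begin{equation}\label{error}
\ov Y_h-\beta=B_h+\ov\xi_h+D_h+\ov\eta_h.
\end{equation}

\noindent\textbf{Step 1.} Apply Proposition \ref{gaussian} to $k_h$ and $s_h$, together with Lemmas \ref{norms} and \ref{decomposition}.(1). This gives an event $\Omega(h,\Lambda)\subset\Omega_\lambda$, with $\mathbb P(\Omega_\lambda\setminus\Omega(h,\Lambda))\le ce^{-\Lambda}$, on which
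\begin{gather}
|\langle B_h,\ov\xi_h\rangle|+\left|\|\ov\xi_h\|^2-[k_h,k_h]\right|\le c\chi(\rho_h+\chi),\label{ev1}\\
\|\ov\xi_h\|+\|\xi_h\|_\dg\le C(\rho_h+\chi)
\quad\text{and}\quad
\|\ov\eta_h\|+\|\eta_h\|_\dg\le C\varepsilon(\rho_h+\chi).\label{ev2}
\end{gather}

\noindent\textbf{Step 2.} Work on this event, and put $P:=\|B_h+\ov\xi_h\|$ and $d:=|P-\rho_h|$. Since $|[k_h,k_h]-\mathfrak v_N(h)|\le\varepsilon\mathfrak v_N(h)$, Inequality (\ref{ev1}) gives
\[
d\,(d\vee\rho_h)\le|P^2-\rho_h^2|\le\varepsilon\rho_h^2+c\chi(\rho_h+\chi).
\]
If $d\ge\chi$, division by $d\vee\rho_h$ yields $d\le\varepsilon\rho_h+2c\chi$. So $d\le c\chi+C\varepsilon$ in all cases. Next, by (\ref{error}), (\ref{ev2}) and Lemma \ref{decomposition}.(2), $|\mathcal L_h-P|\le C\varepsilon(1+\chi)$. This is at most $C\varepsilon+\chi$ for $\varepsilon$ small enough. Therefore,
\begin{equation}\label{loss}
|\mathcal L_h-\rho_h|\le c\chi+C\varepsilon\quad\text{on}\quad\Omega(h,\Lambda).
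\end{equation}
The choice $\Lambda=\lambda$ proves Proposition \ref{risk}. \qed

\subsubsection{Proof of Lemma \ref{local}}\label{proof_local}
Write $L^x:=L_T^x$. For $x\le y$ in $J$, Tanaka's formula gives
\begin{multline}\label{tanaka}
\frac12(L^x-L^y)=\int_{X_{t_0}}^{X_T}\mathbf 1_{(x,y]}(z)dz-\int_{t_0}^T\mathbf 1_{(x,y]}(X_t)b(X_t)dt\\
-\int_{t_0}^T\mathbf 1_{(x,y]}(X_t)\sigma(X_t)dW_t.
\end{multline}
The last integral has bracket $O_{x,y}:=\int_x^yL^zdz$, and the drift term is bounded by $CO_{x,y}$. A continuous martingale $M$ starting from $0$ satisfies $\|M_T\|_{(p)}\le2\sqrt p\,\|\langle M\rangle_T^{1/2}\|_{(p)}$ for $p\ge2$ (see Carlen and Kr\'ee \cite{CK91}). Hence
\begin{equation}\label{boot}
\|L^x-L^y\|_{(p)}\le C\left(|y-x|+\|O_{x,y}\|_{(p)}+\sqrt p\,\|O_{x,y}\|_{(p)}^{1/2}\right).
\end{equation}
Since $O_{x,y}\le\int_JL^zdz\le\tau\|\sigma\|_{\infty,J}^2$, the right-hand side is at most $C\sqrt p$. Averaging $L^x=L^y+(L^x-L^y)$ over $y\in J$ gives $\|L^x\|_{(p)}\le C\sqrt p$. Then $\|O_{x,y}\|_{(p)}\le C\sqrt p\,|y-x|$, and (\ref{boot}) improves to
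\begin{equation}\label{increments}
\|L^x-L^y\|_{(p)}\le Cp^{3/4}|y-x|^{1/2}.
\end{equation}
So $x\mapsto\E(L^x)$ is continuous and bounded by $C$ on $J$. It is bounded below by $1/C$ almost everywhere by Assumption \ref{ass_model}, and then everywhere.

Let $\Pi_k$ be the regular grid of $2^k+1$ points of $J$. Write $x\sim_ky$ when $x$ and $y$ are neighbours in $\Pi_k$. For a continuous function $g$ and $n\ge0$,
\begin{equation}\label{chaining}
\|g\|_{\infty,J}\le\max_{\Pi_n}|g|+\sum_{k>n}\max_{x\sim_ky}|g(x)-g(y)|.
\end{equation}
Take $p\ge4$ and $n$ such that $2^{n-1}<p\le2^n$. By (\ref{increments}),
\[
\left\|\sup_{x\in J}L^x\right\|_{(p)}\le C(2^n+1)^{1/p}\sqrt p+Cp^{3/4}\sum_{k>n}2^{k/p-k/2}\le C\sqrt p,
\]
because the last sum is at most $cp^{-1/4}$. Thus $\E(\exp(\|\ell^1\|_\infty^2/C_1))\le2$ for a structural constant $C_1$. By Markov's inequality,
\[
\mathbb P\left(\max_i\|\ell^i\|_\infty>\sqrt N\right)\le2Ne^{-N/C_1}
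\quad\text{and}\quad
\mathbb P\left(\frac1N\sum_{i=1}^N\|\ell^i\|_\infty^2>2C_1\right)\le e^{-N}.
\]
Both bounds are at most $Ce^{-\lambda}$ when $\lambda\le N/C$.

Finally, put $g(x):=N^{-1}\sum_iL_T^{i,x}-\E(L^x)$. By (\ref{increments}) and Bernstein's inequality for sub-exponential variables, if $x\sim_ky$, then
\[
|g(x)-g(y)|\le C2^{-k/2}\left(\sqrt{\frac{\lambda+k}N}+\frac{\lambda+k}N\right)
\]
outside an event of probability $2e^{-\lambda-k}$. The same bound with $k=0$ holds for $|g|$ at each point of $\Pi_0$. Since $\sum_k2^ke^{-k}<\infty$ and $1\le\lambda\le N$, Inequality (\ref{chaining}) with $n=0$ gives $\|g\|_{\infty,J}\le C\sqrt{\lambda/N}$ with probability at least $1-ce^{-\lambda}$. It remains to divide by $\E(L^x)$. \qed

\subsubsection{Proof of Proposition \ref{gaussian}}
We start in finite dimension. Let $Z$ be a continuous $\R^n$-valued martingale starting from $0$, whose bracket matrix satisfies $\langle Z\rangle_T\preceq{\rm Id}$ almost surely. On an extension of the probability space, take a standard Gaussian vector $G'$ independent of $\mathcal F_T$, and put
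\[
G:=Z_T+({\rm Id}-\langle Z\rangle_T)^{1/2}G'.
\]
For $z\in\R^n$,
\[
\E(e^{\mathrm iz\cdot G}|\mathcal F_T)=e^{-|z|^2/2}\exp\left(\mathrm iz\cdot Z_T+\tfrac12z^\top\langle Z\rangle_Tz\right).
\]
The last factor is the terminal value of a bounded martingale starting from $1$. So $G$ is a standard Gaussian vector. Moreover, for any deterministic matrix $A$,
\begin{equation}\label{conditional}
\E(G|\mathcal F_T)=Z_T
\quad\text{and}\quad
\E(G^\top AG-{\rm tr}(A)|\mathcal F_T)=Z_T^\top AZ_T-{\rm tr}(A\langle Z\rangle_T).
\end{equation}
Diagonalize the symmetric part of $A$, and use $-y-\frac12\log(1-2y)\le y^2/(1-2|y|)$ for $|y|<1/2$, as in Laurent and Massart \cite{LM00}. This gives
\[
\log\E\left(e^{t(G^\top AG-{\rm tr}(A))}\right)\le\frac{t^2\|A\|_{\rm HS}^2}{1-2|t|\|A\|_{\rm op}}
\quad\text{when}\quad2|t|\|A\|_{\rm op}<1.
\]
By Jensen's inequality, the Laplace transform bounds for $z\cdot G$ and $G^\top AG-{\rm tr}(A)$ pass to the conditional expectations in (\ref{conditional}). By Chernoff's method, each of the inequalities
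\begin{gather}
|z\cdot Z_T|\le\sqrt{2\Lambda}\,|z|,\label{linear}\\
|Z_T^\top AZ_T-{\rm tr}(A\langle Z\rangle_T)|\le2\|A\|_{\rm HS}\sqrt\Lambda+2\|A\|_{\rm op}\Lambda\label{quadratic}
\end{gather}
holds with probability at least $1-2e^{-\Lambda}$.

Now, let $(e_k)$ be an orthonormal basis of $\mathbb L^2(\mu)$. Truncating the expansions of $s$ and $s'$ in this basis does not increase $\HS$ or $\OP$. By It\^o's isometry, and since $\ov\ell$ is almost surely bounded, the random quantities in the statement converge in probability as the truncation is removed. So we may assume that $s=\sum_{k\le n}e_ks_k$ and $s'=\sum_{k\le n}e_ks_k'$, with $s_k,s_k'\in E$. The matrix $A:=(\langle s_k,s_l'\rangle)_{k,l}$ then satisfies
\[
\|A\|_{\rm HS}\le\HS(s)\OP(s')\quad\text{and}\quad\|A\|_{\rm op}\le\OP(s)\OP(s').
\]
Consider the stopping time
\[
S:=T\wedge\inf\left\{t\in[t_0,T]:\|\ov\ell_t\|_\infty\ge2\ \text{ or }\ \max_i\|\ell_t^i\|_\infty\ge2\sqrt N\right\}.
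\]
By continuity, $\ov\ell_S\le2$ and $\ell_S^i\le2\sqrt N$. By monotonicity in $t$, $S=T$ on $\Omega_\lambda$. Let $\zeta_S^i(e_k)$ be the integral $\zeta^i(e_k)$ stopped at $S$. These martingales are orthogonal for distinct values of $i$. By the occupation times formula, the bracket of $\zeta_S^i(e_k)$ and $\zeta_S^i(e_l)$ is
\[
\frac1\tau\int_\JJ e_ke_l\,a\,\ell_S^i\,dv=\frac N2\int e_ke_l\,\ell_S^i\,d\mu.
\]

First, take $Z:=(N^{-1}\sum_i\zeta_S^i(e_k))_{k\le n}$. Its bracket is $(\frac12\int e_ke_l\ov\ell_Sd\mu)_{k,l}\preceq{\rm Id}$. Inequality (\ref{linear}) with $z=(\langle s_k,g\rangle)_k$ proves (1). On $\Omega_\lambda$,
\[
Z_T^\top AZ_T=\langle\ov\zeta(s),\ov\zeta(s')\rangle\quad\text{and}\quad{\rm tr}(A\langle Z\rangle_T)=[s,s'].
\]
So (\ref{quadratic}) proves the first half of (2).

Next, take $Z:=(N^{-3/4}\zeta_S^i(e_k))_{i\le N,k\le n}$. Its bracket is block diagonal, with blocks $((2\sqrt N)^{-1}\int e_ke_l\ell_S^id\mu)_{k,l}\preceq{\rm Id}$. Let $A^\sharp:=N^{-1/2}{\rm diag}(A,\dots,A)$. Then $\|A^\sharp\|_{\rm HS}=\|A\|_{\rm HS}$, $\|A^\sharp\|_{\rm op}\le\|A\|_{\rm op}$ and, on $\Omega_\lambda$,
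\[
Z_T^\top A^\sharp Z_T=\langle\zeta(s),\zeta(s')\rangle_\dg\quad\text{and}\quad{\rm tr}(A^\sharp\langle Z\rangle_T)=[s,s'].
\]
So (\ref{quadratic}) proves the second half of (2). Statement (3) follows from (2) with $s'=s$, because $[s,s]\le\HS(s)^2$ on $\Omega_\lambda$. \qed

\subsubsection{Proof of Lemma \ref{norms}}
The identity $\HS(k_h)^2=2\mathfrak v_N(h)$ is a change of variable. The density of $\mu$ is at most $2\|\sigma\|_{\infty,J}^2/(N\tau)$. Hence, for any $s$,
\[
\OP(s)^2\le\frac{2\|\sigma\|_{\infty,J}^2}{N\tau}\sup_{\|e\|_{2,\JJ}\le1}\left\|\int_\JJ s(v)e(v)dv\right\|^2.
\]
Extend $e$ by zero, and let $\mathcal Me$ be its Hardy--Littlewood maximal function, so that $\|\mathcal Me\|_2\le c\|e\|_2$. Whatever the value of $h(u)$,
\[
\left|\int k_h(v)(u)e(v)dv\right|\le2\|K\|_\infty\mathcal Me(u)
\quad\text{and}\quad
\left|\int s_h(v)(u,z)e(v)dv\right|\le4\mathcal Me(u).
\]
This gives the bounds on $\OP(k_h)$ and $\OP(s_h)$. Since $\int s_h(v)(u,z)^2dv\le|z|/h(u)$, the bound on $\HS(s_h)$ follows from (\ref{variance}).

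For fixed $j$ and $z$, the function $(\Gamma_hg)(j,.,z)$ is the convolution of $\mathbf 1_{\II_j}g\varpi$ with a function whose $\mathbb L^1$-norm is $|z|$ and whose squared $\mathbb L^2$-norm is $|z|/r_j$. By Young's inequality, and since the $\II_j$ are disjoint, $\|\Gamma_h\|_{\rm op}^2\le c\|\varpi\|_\infty$. Moreover,
\[
\|\Gamma_h\|_{\rm HS}^2=\sum_{j=1}^m\int_{\II_j}\varpi(u)\int_{-2}^2\frac{|z|}{r_j}dzdu=4\int_\II\frac{\varpi(u)}{h(u)}du\le CN\mathfrak v_N(h).
\]
To finish, use $\HS(\Gamma_hk_{h'})\le\|\Gamma_h\|_{\rm HS}\OP(k_{h'})$ and $\OP(\Gamma_hk_{h'})\le\|\Gamma_h\|_{\rm op}\OP(k_{h'})$. \qed

\subsubsection{Proof of Lemma \ref{decomposition}}\label{proof_decomposition}
Put $\phi:=\varphi\circ F^{-1}$ on $\JJ$, and extend it to $\R$ with slope $1$. On $\JJ$, $\phi'$ equals $1$ or $\ov\ell$. So $|\phi'-1|\le\varepsilon$ on $\Omega_\lambda$. For $r\in(0,\Delta_0]$, define
\[
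K_r^\phi(u,v):=K_r(\phi(v)-\phi(u))\quad\text{and}\quad e_r(u,v):=K_r^\phi(u,v)-K_r(v-u).
\]
Since $\phi'\ge1/2$, both functions vanish when $|u-v|\ge2r$. Otherwise, $|\phi(v)-\phi(u)-(v-u)|\le2\varepsilon r$. If $\varphi=F$, then $e_r=0$, and if $\varphi=\widehat F_N$, then $K'$ is Lipschitz continuous. In both cases, almost everywhere,
\begin{equation}\label{kernel_bounds}
|\partial_uK_r^\phi|\le Cr^{-2}\quad\text{and}\quad|\partial_ue_r|+|\partial_ve_r|\le C\varepsilon r^{-2}.
\end{equation}
Let $u=F(x)\in\II$. Its distance to the endpoints of $\JJ$ is at least $\Delta_0/\kappa$, and $\phi'\ge\kappa$. So $K_r^\phi(u,.)$ and $e_r(u,.)$ vanish outside the interior of $\JJ$. Since $\varphi$ is nondecreasing, $K_r(\varphi(.)-\varphi(x))$ vanishes outside $J$.

Formula (\ref{tanaka}), with lower level $-\Delta'$ and upper level $F^{-1}(v)$, provides a continuous version $M^i$ of $v\in\JJ\mapsto\zeta^i(\mathbf 1_{(-\infty,v]})$. Extend it by constants outside $\JJ$. Let $g$ be a Lipschitz function on $\JJ$ vanishing at both endpoints. Multiply (\ref{tanaka}) by $(g\circ F)'(y)$, integrate over $y\in J$, and compare with (\ref{pathwise}). This gives, simultaneously for all such $g$,
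\begin{equation}\label{representation}
\frac1\tau\int_{t_0}^T(\mathbf 1_J\cdot g\circ F)(X_t^i)dX_t^i=\int_\JJ g\beta\ell^idv-\int_\JJ g'M^idv.
\end{equation}
For a deterministic $g$, we have $-\int g'M^idv=\zeta^i(g)$ almost surely. By the stochastic Fubini theorem, $\zeta^i(k_h)$ and $\zeta^i(s_h)$ may be evaluated pointwise. So (\ref{representation}) with $g=K_{h(u)}^\phi(u,.)$ gives $Y_h^i=A_h^i+\xi_h^i+\eta_h^i$, where
\begin{align*}
A_h^i(u)&:=\int_\JJ K_{h(u)}^\phi(u,v)\beta(v)\ell^i(v)dv,\\
\eta_h^i(u)&:=-\int_\JJ\partial_ve_{h(u)}(u,v)(M^i(v)-M^i(u))dv.
\end{align*}
The term $M^i(u)$ could be inserted because $\int_\JJ\partial_ve_r(u,v)dv=0$. By (\ref{kernel_bounds}),
\[
|\eta_h^i(u)|\le C\varepsilon\int_{-2}^2\frac{|M^i(u+zh(u))-M^i(u)|}{h(u)}dz=C\varepsilon\int_{-2}^2|\zeta^i(s_h)(u,z)|dz.
\]
Since $e_r$ does not depend on $i$, the same bound links $\ov\eta_h$ and $\ov\zeta(s_h)$. The Cauchy--Schwarz inequality then proves (1).

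For (2) and (3), consider a function $Q(u)=\int_\JJ q_{h(u)}(u,v)\beta(v)dv$. Assume that $q_r(u,v)$ vanishes when $|u-v|\ge2r$, and is $\mathfrak lr^{-2}$-Lipschitz continuous in $u\in\R$. Then $|q_r|\le2\mathfrak l/r$, so $\|Q\|\le\|Q\|_\infty\le C\mathfrak l$. For $g\in E_0$, let $G_j$ be a primitive of $\mathbf 1_{\II_j}g\varpi$. An integration by parts in $u$ gives
\begin{align*}
|\langle Q,g\rangle|&=\left|\sum_{j=1}^m\int_\JJ\beta(v)\int_\R\partial_uq_{r_j}(u,v)(G_j(u)-G_j(v))dudv\right|\\
&\le\mathfrak l\|\beta\|_\infty\sum_{j=1}^m\int_\R\int_{-2}^2|(\Gamma_hg)(j,v,z)|dzdv.
\end{align*}
The integrand vanishes unless $v$ is within distance $2r_j$ of $\II_j$. By (\ref{admissible}), its support has measure at most $4\sum_j(|\II_j|+4r_j)\le20$. Hence $|\langle Q,g\rangle|\le C\mathfrak l\|\Gamma_hg\|$.

By (\ref{kernel_bounds}), this applies to $Q=A_h^i$ with $q_r(u,v)=K_r^\phi(u,v)\ell^i(v)$ and $\mathfrak l=C\|\ell^i\|_\infty$. It also applies to $Q=D_h$, with
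\[
q_r(u,v)=e_r(u,v)\ov\ell(v)+K_r(v-u)(\ov\ell(v)-1)\quad\text{and}\quad\mathfrak l=C\varepsilon.
\]
This proves (2) and (3). \qed

\subsection{Proof of Theorem \ref{main}}
We keep the previous notations, and the subscript $0$ stands for $h_0$ in $Y_0$, $A_0$, $B_0$, $D_0$, $\xi_0$ and $\eta_0$. For $h\in\mathcal H_N$, put $\Lambda_h:=\lambda+w(h)$ and $\chi_h:=\sqrt{\mathfrak s\Lambda_h/N}$. Note that $N^{-1/2}\le\varepsilon\le C\chi_h$. There are four steps.

\medskip
\noindent\textbf{Step 1.} We rewrite the criterion. Let
\[
\psi(h):=\langle\ov Y_h-\beta,\ov Y_0-\beta\rangle-\langle Y_h,Y_0\rangle_\dg.
\]
The quantity minimized in (\ref{criterion}) equals $\mathcal L_h^2-2\psi(h)+\gamma w(h)/N+\mathcal L_{h_0}^2$. So, for every $h\in\mathcal H_N$,
\begin{equation}\label{basic}
\mathcal L_{\widehat h}^2\le\mathcal L_h^2+2|\psi(h)|+2|\psi(\widehat h)|+\frac\gamma N(w(h)-w(\widehat h)).
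\end{equation}
By Lemma \ref{decomposition} and (\ref{error}), $\psi=\psi_1+\psi_2-\psi_3$ on $\Omega_\lambda$, where
\begin{align*}
\psi_1(h)&:=\langle B_h,\ov\xi_0\rangle+\langle\ov\xi_h,\ov\xi_0\rangle-\langle\xi_h,\xi_0\rangle_\dg,\\
\psi_2(h)&:=\langle\ov Y_h-\beta,B_0+D_0+\ov\eta_0\rangle+\langle D_h+\ov\eta_h,\ov\xi_0\rangle,\\
\psi_3(h)&:=\langle A_h+\eta_h,\xi_0\rangle_\dg+\langle Y_h,A_0+\eta_0\rangle_\dg.
\end{align*}

\noindent\textbf{Step 2.} We build the event. Apply Proposition \ref{gaussian}.(1) to $(s,g)=(k_{h_0},B_h)$, Proposition \ref{gaussian}.(2) to $(s,s')=(k_h,k_{h_0})$, and Proposition \ref{gaussian}.(3) to $s=\Gamma_hk_{h_0}$. The two quadratic terms in $\psi_1(h)$ have the same centre $[k_h,k_{h_0}]$, which cancels. So, by Lemma \ref{norms},
\begin{equation}\label{ev3}
|\psi_1(h)|\le c\chi_h(\rho_h+\chi_h)
\quad\text{and}\quad
\|\Gamma_h\ov\xi_0\|+\|\Gamma_h\xi_0\|_\dg\le C(\rho_h+\chi_h)
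\end{equation}
on $\Omega_\lambda$, outside an event of probability $ce^{-\Lambda_h}$. Let $\Omega^*$ be the subset of
\[
\Omega(h_0,\lambda)\cap\bigcap_{h\in\mathcal H_N}\Omega(h,\Lambda_h)
\]
on which (\ref{ev3}) holds for every $h\in\mathcal H_N$. It depends neither on $\vartheta$ nor on $\gamma$, and $\mathbb P(\Omega^*)\ge1-C(1+\Sigma_N)e^{-\lambda}$. The rest of the proof takes place on $\Omega^*$. There, $1/2\le\widehat f_N/f\le3/2$ on $J$, which gives $2\mathfrak s/3\le\widehat{\mathfrak s}\le2\mathfrak s$.

\medskip
\noindent\textbf{Step 3.} We bound $\psi$. By Lemma \ref{decomposition}.(2) and the definition of $\Omega_\lambda$, both $\|A_h\|_\dg$ and $\|A_0\|_\dg$ are at most $CN^{-1/2}\le C\varepsilon$. Since $\rho_{h_0}\le C$ and $\lambda\le N$, Inequality (\ref{ev2}) for $h_0$ gives
\begin{equation}\label{overfit}
\|\ov\xi_0\|+\|\xi_0\|_\dg\le C
\quad\text{and}\quad
\|D_0+\ov\eta_0\|+\|A_0+\eta_0\|_\dg\le C\varepsilon.
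\end{equation}
By Lemma \ref{decomposition}.(3) and the Cauchy--Schwarz inequality,
\[
|\langle D_h,\ov\xi_0\rangle|\le C\varepsilon\|\Gamma_h\ov\xi_0\|
\quad\text{and}\quad
|\langle A_h,\xi_0\rangle_\dg|\le\frac C{N^2}\sum_{i=1}^N\|\ell^i\|_\infty\|\Gamma_h\xi_0^i\|\le\frac C{\sqrt N}\|\Gamma_h\xi_0\|_\dg.
\]
By (\ref{ev3}), both terms are at most $C\varepsilon(\rho_h+\chi_h)$. By (\ref{ev2}) and (\ref{overfit}), the same bound holds for $|\langle\ov\eta_h,\ov\xi_0\rangle|$ and $|\langle\eta_h,\xi_0\rangle_\dg|$. It also holds for $|\langle Y_h,A_0+\eta_0\rangle_\dg|$, because
\[
\|Y_h\|_\dg\le\|A_h\|_\dg+\|\xi_h\|_\dg+\|\eta_h\|_\dg\le C(\rho_h+\chi_h).
\]
Altogether,
\[
|\psi(h)|\le\mathcal L_h(\|B_0\|+C\varepsilon)+(c\chi_h+C\varepsilon)(\rho_h+\chi_h).
\]
By (\ref{loss}), $\rho_h+\chi_h\le\mathcal L_h+c\chi_h+C\varepsilon$. Hence $|\psi(h)|\le\mathcal L_hz_h+z_h^2$, with $z_h:=\|B_0\|+c\chi_h+C\varepsilon$. The factor of $\chi_h$ is universal, so there is a universal constant $c_1$ such that
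\begin{equation}\label{zh}
z_h^2\le3\|B_0\|^2+c_1\mathfrak s\frac{w(h)}N+C\frac\lambda N.
\end{equation}

\noindent\textbf{Step 4.} Put $\mathfrak c_0:=5c_1$. Let $\vartheta\in(0,1)$ and $\gamma\ge\mathfrak c_0\mathfrak s/\vartheta$. By (\ref{zh}), for every $h\in\mathcal H_N$,
\[
2|\psi(h)|\le\frac\vartheta3\mathcal L_h^2+\frac5\vartheta z_h^2
\le\frac\vartheta3\mathcal L_h^2+\gamma\frac{w(h)}N+\frac1\vartheta\left[15\|B_0\|^2+C\frac\lambda N\right].
\]
Insert this bound in (\ref{basic}), for $h$ and for $\widehat h$. The terms in $w(\widehat h)$ cancel, and
\[
\left(1-\frac\vartheta3\right)\mathcal L_{\widehat h}^2\le\left(1+\frac\vartheta3\right)\mathcal L_h^2+2\gamma\frac{w(h)}N
+\frac1\vartheta\left[30\|B_0\|^2+C\frac\lambda N\right].
\]
The theorem follows from $1-\vartheta/3\ge2/3$ and $(1+\vartheta/3)/(1-\vartheta/3)\le1+\vartheta$. \qed

\subsection{Proof of Corollary \ref{besov}}
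There are at most $4^{m-1}$ dyadic partitions with $m$ cells, so $\Sigma_N\le\sum_{m\ge1}4^{m-1}e^{-2m}<1$. By (\ref{variance}), $\mathfrak v_N(h)\le Cm(h)/N$. Fix $h$ in the dyadic family. By Theorem \ref{main} with $\vartheta=1/2$, and by Proposition \ref{risk}, with probability at least $1-Ce^{-\lambda}$,
\begin{equation}\label{tree}
\|\widetilde b_N-b\|_\delta^2\le C\left(\|B_h\|^2+\|B_0\|^2+\frac{m(h)+\lambda}N\right).
\end{equation}
It remains to find a good $h$. In the rest of this proof, $C$ may also depend on $n$, $p$, $\alpha$ and $R$. Cells are identified with their images under $F$, so a cell of level $k$ has length between $2^{-k}/C$ and $C2^{-k}$. Put $\nu:=\alpha+1/2-1/p>0$.

We use two standard facts from DeVore and Lorentz \cite{DL93}. First, by the equivalence of moduli of smoothness and $K$-functionals (Chapter 6, Theorem 2.4), there are functions $g_l$ in the Sobolev space $W^{n,p}(\JJ)$ such that
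\[
\|\beta-g_l\|_{p,\JJ}+2^{-ln}\|g_l^{(n)}\|_{p,\JJ}\le C2^{-l\alpha}.
\]
Second, $r\|g'\|_{p,\JJ}\le C(\|g\|_{p,\JJ}+r^n\|g^{(n)}\|_{p,\JJ})$ for $g\in W^{n,p}(\JJ)$ and $0<r\le|\JJ|$ (Chapter 2, Theorem 5.6).

Fix $k\in[k_-,k_+]$, and let $\mathcal B_kg:=K_{2^{-k}}\ast g-g$ on $\II$. This operator commutes with differentiation. By Taylor's formula, $\|\mathcal B_kg\|_{p,\II}\le C2^{-kj}\|g^{(j)}\|_{p,\JJ}$ for $0\le j\le n$. Put $d_k:=\mathcal B_kg_k$, and $d_l:=\mathcal B_k(g_l-g_{l-1})$ for $l>k$. Then
\begin{equation}\label{pieces}
\mathcal B_k\beta=\sum_{l\ge k}d_l\quad\text{and}\quad\|d_l\|_{p,\II}+2^{-l}\|d_l'\|_{p,\II}\le C2^{-l\alpha}.
\end{equation}
On a cell $P'\in\mathcal D_l$, we have $\sup_{P'}|d_l|\le|P'|^{-1}\|d_l\|_{1,P'}+\|d_l'\|_{1,P'}$. So, by H\"older's inequality,
\[
\|d_l\|_{2,P'}\le C2^{l(1/p-1/2)}(\|d_l\|_{p,P'}+2^{-l}\|d_l'\|_{p,P'}).
\]
Since $p\le2$ and $\mathcal D_l$ refines $\mathcal D_k$,
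\[
\sum_{P\in\mathcal D_k}\|d_l\|_{2,P}^p\le\sum_{P'\in\mathcal D_l}\|d_l\|_{2,P'}^p\le C2^{-lp\nu}.
\]
Summing over $l\ge k$ with Minkowski's inequality gives
\begin{equation}\label{cells}
\sum_{P\in\mathcal D_k}\|\mathcal B_k\beta\|_{2,P}^p\le C2^{-kp\nu}.
\end{equation}
Moreover, $\|\mathcal B_k\beta\|_{p,\II}\le C2^{-k\alpha}$ by (\ref{pieces}), and $\|\mathcal B_k\beta\|_{\infty,\II}\le C$. The condition $\nu>0$ means that $p>2/(2\alpha+1)$. So the choice $k=k_+$ gives
\[
\|B_0\|^2\le CN^{-\alpha p}\le CN^{-\frac{2\alpha}{2\alpha+1}}.
\]

Now, start from $\mathcal D_{k_-}$, and halve recursively each cell $P$ of level $k<k_+$ such that $\|\mathcal B_k\beta\|_{2,P}^2>1/N$. Let $h$ be attached to the final partition. By (\ref{cells}),
\[
m(h)\le2^{k_-}+\sum_{k\ge0}\min\{2^k,CN^{p/2}2^{-kp\nu}\}\le CN^{\frac1{2\alpha+1}},
\]
because $1+p\nu=p(2\alpha+1)/2$. Each final cell of level below $k_+$ contributes at most $C/N$ to $\|B_h\|^2$. The cells of level $k_+$ contribute at most $\|B_0\|^2$ in total. Inequality (\ref{tree}) gives the result. \qed

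\subsection{Proof of Corollary \ref{constant}}
Fix $\epsilon>0$, and let $\theta:=(V/(U+\epsilon))^{1/5}$, which is positive and continuous on $I$. For $N$ large enough, the family contains a function $h_N$ such that $N^{1/5}h_N\to\theta$ uniformly on $I$. By Taylor's formula for $\beta$ and the uniform continuity of $\sigma$ on $J$,
\[
\lim_{N\to\infty}N^{4/5}\mathfrak R_N(h_N)=\int_I\left(\frac{U\theta^4}4+\frac V\theta\right)\delta\,dx\le\frac54\int_I(U+\epsilon)^{1/5}V^{4/5}\delta\,dx.
\]
The family has at most $N^{m_N}$ elements. Apply Theorem \ref{main} and Proposition \ref{risk} with $\lambda=(m_N+2)\log N$ and $\vartheta=1/\log N$. The exceptional events have probability $O(N^{-2})$. Since $\|B_0\|^2=O(N^{-2})$, the remainders are $o(N^{-4/5})$. Use the Borel--Cantelli lemma, and then let $\epsilon\to0$ along a sequence. \qed

\subsection{Proof of Proposition \ref{examples}}
Here, $C$ may depend on the model and on $\delta$. Put $u_0:=F(0)$ and $\lambda:=2\log N$, and let $r\in[\Delta_0/N,\Delta_0]$.

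In Model 1, $\beta$ is Lipschitz continuous, $\beta(u_0)=0$ and $\beta(v)\le-|v-u_0|/C$. Since $K\ge0$, we get $|B_r(u_0)|\ge r/C$. The function $B_r$ is $C$-Lipschitz continuous on $\II$. So $|B_r|\ge r/C$ on an interval of length $r/C$ around $u_0$, and $\|B_r\|^2\ge r^3/C$.

In Model 2, $K_r\ast\beta$ vanishes at $u_0$ and is $(C/r)$-Lipschitz continuous, while $|\beta|=1$ away from $u_0$. So $|B_r|\ge1/2$ on an interval of length $r/C$, and $\|B_r\|^2\ge r/C$.

Since $\mathfrak v_N(r)\ge1/(CNr)$, it follows that $\mathfrak R_N(r)\ge N^{-3/4}/C$ in Model 1, and $\mathfrak R_N(r)\ge N^{-1/2}/C$ in Model 2. As $\lambda/N=o(N^{-3/4})$, Proposition \ref{risk} and a union bound over $\mathcal G_N$ prove the lower bounds.

We turn to the upper bounds. In Model 1, $f'$ is bounded on $J$ because $t_0>0$ (see Menozzi et al. \cite{MPZ21}, Theorem 1.2, and \cite{MR24}, Remark 2.2). So $\beta'=(b'/f)\circ F^{-1}$ has bounded variation, and Corollary \ref{besov} applies with $n=\alpha=2$ and $p=1$.

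In Model 2, $B_r$ is bounded by $C$ and vanishes outside $[u_0-r,u_0+r]$. Thus $\|B_0\|^2\le C/N$. Start from $\mathcal D_{k_-}$, and halve recursively each cell of level $k<k_+$ whose image under $F$ meets $[u_0-2^{-k},u_0+2^{-k}]$. At most $C$ cells are halved at each level. The resulting $h$ satisfies $m(h)\le C\log N$ and $\|B_h\|\le\|B_0\|$, and (\ref{tree}) gives the bound. \qed

\end{document}
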